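# Does the Rashomon Phase Transition Need Random Matrix Theory? A One-Column Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many ridge regression models can fit a sample almost equally well and still predict differently. Nguyen et al. [2026] showed that, under Gaussian design, this disagreement starts to widen conformal prediction intervals at the loss tolerance $\varepsilon^\star=\sigma^2z_{1-\alpha/2}^2/p$. Their proof uses the Marchenko–Pastur law and control of extreme eigenvalues. We give a self-contained proof that uses neither. Regressing one column of the design on the others determines both competing widths, and counting calibration points determines the calibrated interval. The argument covers all four parts of the theorem and its half-width formula. It also allows any vanishing penalty and any growing calibration set. The signal restriction used in the original proof is weakened to $\lambda\|\theta^\star\|=o(\sigma)$, which we show is necessary.

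## 1 INTRODUCTION

A split-conformal interval [Lei et al., 2018] measures the prediction error of one fitted model. A Rashomon set [Breiman, 2001, Semenova et al., 2022] collects all models whose training objective is within a tolerance $\varepsilon$ of the best. The main theorem of Nguyen et al. [2026, Theorem 4] locates the tolerance at which the spread of these models overtakes the conformal width. Its proof passes through the spectrum of the sample covariance matrix, yet the aspect ratio that governs this spectrum cancels from the threshold. This suggests a question:

> *Can the phase transition be proved without locating any eigenvalue?*

This paper shows that it can. Our contributions are: (1) a derivation of both widths, including the effect of the penalty, from one column of the inverse Gram matrix (Lemma 5); (2) a direct count that handles calibration for all tolerances at once (Lemma 6); (3) as a result, the whole theorem under weaker hypotheses (Theorem 2), with the exact condition on the signal (Proposition 4).

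The tools are classical and the phase transition is due to Nguyen et al. What is new is the short route from one to the other.

## 2 RELATED WORK

**Rashomon sets and hacking intervals.** Semenova et al. [2022] identified the ridge Rashomon set as an ellipsoid, and Coker et al. [2021] computed ranges of estimates over near-optimal least-squares models. Nguyen et al. [2026] introduced the calibrated interval and the phase transition studied here. Theirs is the only earlier proof we know of. We keep their plan of estimating the two widths and comparing them, and we replace the estimates.

**Gaussian regression.** Rotating a Gaussian matrix and regressing one column on the rest is the classical way to derive the law of Hotelling's $T^2$ [Wijsman, 1957, Anderson, 2003]. Breiman and Freedman [1983] expressed the least-squares prediction error through a ratio of chi-squared variables. Leeb [2008] used their result in place of the Marchenko–Pastur law in a model selection problem, and this is the closest precedent for our approach. Mourtada [2022] related least-squares risk to the leverage of a new point. Dobriban and Wager [2018] and Hastie et al. [2022] analyzed ridge risk in much greater generality using random matrix theory. We assume none of these results.

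**Conformal prediction.** The calibration score is that of Romano et al. [2019], truncated at zero. Setting aside a small fraction of badly behaved calibration points is a familiar device in the analysis of conformal widths; see Sesia and Candès [2020]. Lemma 6 applies it directly to the relevant order statistic, whereas Lemma 14 of Nguyen et al. makes a related comparison between population quantiles.

## 3 PROBLEM FORMULATION

### 3.1 SETUP AND NOTATION

All observations are independent copies of $(X,Y)$, where

$$X\sim\mathcal N(0,I_p),\qquad Y=\theta^{\star\top}X+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2)\ \text{ independent of }X .$$

The training sample $\mathcal S$ has size $n$, design matrix $\mathbf X\in\mathbb R^{n\times p}$, and responses $\mathbf y=\mathbf X\theta^\star+\boldsymbol\xi$. The calibration points are $(X_i,Y_i)_{i=1}^m$, and the test point is $(X_0,Y_0)$. For $\lambda\ge0$, put

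$$G=\mathbf X^\top\mathbf X/n,\qquad \hat\Sigma=G+\lambda I,\qquad \ell(x)=\sqrt{x^\top\hat\Sigma^{-1}x}.$$

We take $3\le p\le n-2$, as holds eventually in our regime, so $G$ is almost surely invertible. The objective $\hat L_\lambda(\theta)=\|\mathbf X\theta-\mathbf y\|^2/n+\lambda\|\theta\|^2$ is minimized by $\hat\theta=\hat\Sigma^{-1}\mathbf X^\top\mathbf y/n$.

The level $\alpha\in(0,1)$ is fixed, and $z=z_{1-\alpha/2}$ is the standard normal quantile. The deterministic parameters $p,m,\lambda,\theta^\star,\varepsilon$ and $\sigma>0$ may depend on $n$. We write "w.h.p." for "with probability tending to one", $\to_P$ for convergence in probability, and $t_+=\max\{t,0\}$.

For $\varepsilon\ge0$, the *Rashomon set* and the *Rashomon prediction interval* are

$$\mathcal R=\{\theta:\hat L_\lambda(\theta)\le\hat L_\lambda(\hat\theta)+\varepsilon\},\qquad \mathrm{RPI}(x)=[L(x),U(x)]=\Big[\min_{\theta\in\mathcal R}\theta^\top x,\ \max_{\theta\in\mathcal R}\theta^\top x\Big].$$

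Let $k=\lceil(1-\alpha)(m+1)\rceil$, which is at most $m$ for large $m$. Let $\Delta$ be the $k$th smallest of the calibration scores $\max\{0,\,L(X_i)-Y_i,\,Y_i-U(X_i)\}$. The *calibrated interval* is

$$\mathrm{RPI}_\alpha(x)=[L(x)-\Delta,\ U(x)+\Delta],$$

and $H$ denotes its half-width at $X_0$. The case $\varepsilon=0$ is ordinary split conformal prediction.

### 3.2 THE CENTRAL QUESTION

We compare the mean Rashomon width with the population conformal width:

$$\bar W_{\rm RPI}=\mathbb E[U(X_0)-L(X_0)\mid\mathcal S],\qquad \bar W_{\rm CP}=2q.$$

Here $q$ is the $(1-\alpha)$-quantile of $|Y_0-\hat\theta^\top X_0|$ given $\mathcal S$. The task is to find where these widths cross and to show that $2H$ follows the larger one.

## 4 RASHOMON PREDICTION INTERVALS FOR RIDGE REGRESSION

We start from the known formula for the raw interval [Nguyen et al., 2026, Theorem 3]. Appendix A.1 reproves it.

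**Proposition 1 (Exact RPIs).** *The endpoints of $\mathrm{RPI}(x)$ are $\hat\theta^\top x\pm\sqrt\varepsilon\,\ell(x)$.*

Set $A=\mathbb E[\ell(X_0)\mid\mathcal S]$ and $r=A\sqrt\varepsilon$. Then $\bar W_{\rm RPI}=2r$, and the two widths cross at

$$\varepsilon^\star(\mathcal S)=(q/A)^2 .$$

## 5 THE PHASE TRANSITION

**Theorem 2 (Phase Transition).** *Suppose that $p/n\to\gamma\in(0,1)$, $m\to\infty$, $\lambda\to0$, and*

$$\lambda\|\theta^\star\|=o(\sigma).\tag{1}$$

*With $\varepsilon^\star=\sigma^2z^2/p$, the following hold.*

- *(i) Concentration: $\varepsilon^\star(\mathcal S)/\varepsilon^\star\to_P1$.*
- *(ii) Sub-critical regime: if $\varepsilon\le(1-\delta)\varepsilon^\star$ for a fixed $\delta>0$, then $\bar W_{\rm RPI}\le\bar W_{\rm CP}$ w.h.p. Moreover, $2H$ is within $o_P(\sigma)$ of both $\bar W_{\rm CP}$ and the empirical split-conformal width.*
- *(iii) Super-critical regime: if $\varepsilon\ge C\varepsilon^\star$ for a fixed $C>1$, then w.h.p.*
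$$\bar W_{\rm RPI}-\bar W_{\rm CP}\ge(1-C^{-1/2})\sqrt{\varepsilon p}\qquad\text{and}\qquad\Delta=0 .$$
- *(iv) Tightness: an interval rule that contains $\theta^\top x$ for every $\theta\in\mathcal R$ and every $x$ has expected width at least $\bar W_{\rm RPI}$, given $\mathcal S$.*

*Finally, for every sequence of tolerances,*

$$H=\frac{1+o_P(1)}{\sqrt{1-\gamma}}\,\max\{\sigma z,\ \sqrt{\varepsilon p}\}.\tag{2}$$

**Remark 3 (Strength of the statement).** Nguyen et al. assume $\lambda=O(1/n)$ and $m/n\to\rho\in(0,\infty)$, and both are covered. Their statement does not mention the size of $\theta^\star$, but the proof of their Lemma 13 assumes a signal bound such as $\|\theta^\star\|=O(\sqrt p)$. For their penalties and fixed $\sigma$, condition (1) allows every $\|\theta^\star\|=o(n)$, and it is vacuous when $\lambda=0$. Section 6 shows that (i) is false without (1). Theorem 2 therefore covers every parameter sequence for which the original conclusion holds.

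*Proof sketch.* Put $\kappa=1/(1-\gamma)$. Regress the first column of $\mathbf X$ on the others, with coefficient vector $\beta$ and residual sum of squares $D\sim\chi^2_{n-p+1}$. The normal equations give

$$G^{-1}e_1=\frac nD\binom{1}{-\beta}.\tag{3}$$

The first entry tends to $\kappa$. The length stays bounded in probability, so a vanishing penalty changes nothing. By rotation invariance, the same is true in any independent direction. A Gaussian direction gives $A^2\approx\kappa p$ and a squared noise error of about $\sigma^2\gamma\kappa$, while the direction of $\theta^\star$ shows that the bias is negligible. Hence $q^2\approx z^2\sigma^2(1+\gamma\kappa)=z^2\sigma^2\kappa$, which gives (i). Almost all calibration points have raw half-width near $r$, so counting gives $H\approx r+(q-r)_+=\max\{q,r\}$. Appendix A.2 contains the complete proof.

**Relation to prior work.** The table lists what has been removed from the original argument.

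| Step | Nguyen et al. [2026] | This paper |
|---|---|---|
| Rashomon width | Marchenko–Pastur law, extreme eigenvalue bounds, inverse-Wishart mean, a lemma on quadratic forms | Identity (3) |
| Conformal width | A separate variance calculation, again with eigenvalue bounds | Identity (3) |
| Penalty | Perturbation estimates stated without details | Identity (3) and a scalar inequality |
| Calibration | Concentration rate, a quantile perturbation lemma, Glivenko–Cantelli | Two counts |

Beyond basic properties of Gaussian vectors, we use the formula $\mathbb E[1/\chi^2_d]=1/(d-2)$, the inequalities of Markov and Jensen, the weak law of large numbers, and uniform integrability of $L^2$-bounded sequences.

**Interpretation.** At $\lambda=0$, the variables $\ell(X_0)^2/n$ and $\|\hat\theta-\theta^\star\|^2/\sigma^2$ have exactly the same law. The first determines the Rashomon width and the second determines the conformal width, which is why one calculation suffices. The identity $1+\gamma\kappa=\kappa$ then removes $\gamma$ from the threshold.

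## 6 NECESSITY OF THE SIGNAL CONDITION

**Proposition 4 (Necessity).** *Suppose that $p/n\to\gamma\in(0,1)$ and $\lambda\to0$. If $\varepsilon^\star(\mathcal S)/\varepsilon^\star\to_P1$, then (1) holds.*

For example, (i) fails when $\sigma=1$, $\lambda=1/n$ and $\|\theta^\star\|=n$. The proof is in Appendix A.3 and is not needed for Theorem 2.

## 7 CONCLUSION

The phase transition at $\sigma^2z^2/p$ follows from one set of normal equations and a count of calibration points. The same argument identifies the admissible signals and shows that, above the threshold, calibration w.h.p. adds exactly nothing to the raw interval. Rotation invariance is essential to this proof, so it does not address the sub-Gaussian extension conjectured by Nguyen et al.

## References

T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*. Wiley, third edition, 2003.

L. Breiman. Statistical modeling: The two cultures. *Statistical Science*, 16:199–215, 2001.

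L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *Journal of the American Statistical Association*, 78(381):131–136, 1983.

B. Coker, C. Rudin, and G. King. A theory of statistical inference for ensuring the robustness of scientific results. *Management Science*, 67(10):6174–6197, 2021.

E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *The Annals of Statistics*, 46(1):247–279, 2018.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *The Annals of Statistics*, 50(2):949–986, 2022.

H. Leeb. Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli*, 14(3):661–690, 2008.

J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113(523):1094–1111, 2018.

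J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *The Annals of Statistics*, 50(4), 2022. arXiv:1912.10754.

H. Nguyen, K. Nguyen, H. Mai, L. Doan, N. Duong, P. Ho, and T. Do. When does model multiplicity affect prediction intervals? A sharp phase transition. In *Proceedings of the 42nd Conference on Uncertainty in Artificial Intelligence*, PMLR 337:4873–4889, 2026.

Y. Romano, E. Patterson, and E. J. Candès. Conformalized quantile regression. In *Advances in Neural Information Processing Systems*, volume 32, 2019.

L. Semenova, C. Rudin, and R. Parr. On the existence of simpler machine learning models. In *ACM Conference on Fairness, Accountability, and Transparency*, pages 1827–1858, 2022.

M. Sesia and E. J. Candès. A comparison of some conformal quantile regression methods. *Stat*, 9(1):e261, 2020.

R. A. Wijsman. Random orthogonal transformations and their use in some classical distribution problems in multivariate analysis. *The Annals of Mathematical Statistics*, 28(2):415–423, 1957.

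## A FULL PROOFS

### A.1 PROOF OF PROPOSITION 1 (EXACT RPIS)

The objective is a quadratic with minimizer $\hat\theta$ and Hessian $2\hat\Sigma$. Hence $\mathcal R=\{\hat\theta+\hat\Sigma^{-1/2}v:\|v\|\le\sqrt\varepsilon\}$. On this ball, the extreme values of $v^\top\hat\Sigma^{-1/2}x$ are $\pm\sqrt\varepsilon\,\|\hat\Sigma^{-1/2}x\|=\pm\sqrt\varepsilon\,\ell(x)$. □

### A.2 PROOF OF THEOREM 2 (PHASE TRANSITION)

Write $\kappa=1/(1-\gamma)>1$ and $V=\hat\Sigma^{-1}G\hat\Sigma^{-1}$.

**Lemma 5 (One column).** *Suppose that $p/n\to\gamma\in(0,1)$ and $\lambda\to0$. For any unit vector $u$, deterministic or independent of $\mathbf X$,*

$$u^\top\hat\Sigma^{-1}u\to_P\kappa,\qquad u^\top Vu\to_P\kappa,\qquad \|\hat\Sigma^{-1}u\|=O_P(1).$$

*Also, $\mathbb E\operatorname{tr}\hat\Sigma^{-1}=O(p)$.*

*Proof.* The law of $\mathbf X$ is unchanged by right multiplication by an orthogonal matrix. After conditioning on $u$, we may therefore take $u=e_1$.

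Split $\mathbf X=[x\ \ B]$, where $x$ is the first column, and put

$$\beta=(B^\top B)^{-1}B^\top x,\qquad D=\|x-B\beta\|^2 .$$

The residual $x-B\beta=\mathbf X\binom1{-\beta}$ is the projection of $x$ onto the orthogonal complement of the columns of $B$. Thus $D\sim\chi^2_{n-p+1}$ and $\mathbf X^\top(x-B\beta)=De_1$. The latter equation is (3), and it gives

$$u^\top G^{-1}u=n/D\to_P\kappa .$$

Every diagonal entry of $(\mathbf X^\top\mathbf X)^{-1}$ has the law of $1/D$, so

$$\mathbb E\operatorname{tr}(\mathbf X^\top\mathbf X)^{-1}=\frac p{n-p-1}.\tag{4}$$

Since $\hat\Sigma^{-1}\preceq G^{-1}$, this proves the trace bound. Given $B$, we have $\beta\sim\mathcal N(0,(B^\top B)^{-1})$. Applying (4) to $B$, which has $p-1$ columns, gives $\mathbb E\|\beta\|^2=(p-1)/(n-p)=O(1)$. Hence $\|G^{-1}u\|=O_P(1)$ by (3).

It remains to add the penalty. For every $s>0$,

$$\frac1s-\frac{2\lambda}{s^2}\le\frac s{(s+\lambda)^2}\le\frac1{s+\lambda}\le\frac1s,$$

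where the first inequality is $1-2t\le(1+t)^{-2}$ at $t=\lambda/s$. Diagonalizing $G$, we obtain $\|\hat\Sigma^{-1}u\|\le\|G^{-1}u\|$ and

$$u^\top G^{-1}u-2\lambda\|G^{-1}u\|^2\le u^\top Vu\le u^\top\hat\Sigma^{-1}u\le u^\top G^{-1}u .$$

Both ends tend to $\kappa$ in probability. □

**Part (i): Concentration.** Take $u=X_0/\|X_0\|$ in Lemma 5. Since $\|X_0\|^2/p\to_P1$,

$$\ell(X_0)/\sqrt p\to_P\sqrt\kappa,\qquad X_0^\top VX_0/n\to_P\gamma\kappa.\tag{5}$$

The first sequence has second moment $\mathbb E\operatorname{tr}\hat\Sigma^{-1}/p=O(1)$, so it also converges in $L^1$. Conditional expectation contracts $L^1$, and therefore

$$A/\sqrt p\to_P\sqrt\kappa.\tag{6}$$

Next, split the estimation error into noise and bias:

$$\hat\theta-\theta^\star=w-b,\qquad w=\hat\Sigma^{-1}\mathbf X^\top\boldsymbol\xi/n,\qquad b=\lambda\hat\Sigma^{-1}\theta^\star .$$

Given $\mathbf X$, we have $w\sim\mathcal N(0,\sigma^2V/n)$. So $\|w\|^2/\sigma^2$ has the law of $X_0^\top VX_0/n$, and it tends to $\gamma\kappa$ in probability by (5). If $\theta^\star=0$, then $b=0$. Otherwise, Lemma 5 with $u=\theta^\star/\|\theta^\star\|$ and condition (1) give $\|b\|=\lambda\|\theta^\star\|\,O_P(1)=o_P(\sigma)$.

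Given $\mathcal S$, the residual $Y_0-\hat\theta^\top X_0$ is centered Gaussian with variance $\sigma^2+\|w-b\|^2$. Consequently,

$$\frac{q^2}{\sigma^2z^2}=1+\frac{\|w-b\|^2}{\sigma^2}\to_P1+\gamma\kappa=\kappa.\tag{7}$$

Dividing (7) by the square of (6) proves (i).

**The calibrated width.** Let $R_i=|Y_i-\hat\theta^\top X_i|$, and let $T$ be the $k$th smallest of the numbers $T_i=R_i-\sqrt\varepsilon\,\ell(X_i)$, $1\le i\le m$. By Proposition 1, the scores are $(T_i)_+$. Hence $\Delta=T_+$ and $H=\sqrt\varepsilon\,\ell(X_0)+T_+$.

**Lemma 6 (Counting).** *Under the hypotheses of Theorem 2, fix $\eta\in(0,1)$. W.h.p., simultaneously for all $\varepsilon\ge0$,*

$$|T-(q-r)|\le\eta(q+r)\qquad\text{and}\qquad|H-\max\{q,r\}|\le3\eta\max\{q,r\}.$$

*Proof.* Write $T_i=qg_i-ra_i$, where $g_i=R_i/q$ and $a_i=\ell(X_i)/A$ do not depend on $\varepsilon$. Given $\mathcal S$, and hence unconditionally, the $g_i$ are i.i.d. with the law of $|\mathcal N(0,1)|/z$. Their distribution function $F$ satisfies

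$$F(1-\eta)<1-\alpha<F(1+\eta).$$

Call $i$ *bad* if $|a_i-1|>\eta$, and *good* otherwise. Each $a_i$ has the law of $a_0=\ell(X_0)/A$, and $a_0\to_P1$ by (5) and (6). The fraction of bad indices thus has mean $o(1)$, so it is $o_P(1)$. Since $k/m\to1-\alpha$, the law of large numbers shows that w.h.p.:

- (a) at least $k$ indices are good and have $g_i\le1+\eta$;
- (b) fewer than $k$ indices are bad or have $g_i\le1-\eta$.

Every index counted in (a) has $T_i\le q-r+\eta(q+r)$. Every index not counted in (b) has $T_i\ge q-r-\eta(q+r)$. This proves the first bound.

For the second, compare $H=ra_0+T_+$ with $\max\{q,r\}=r+(q-r)_+$. The map $t\mapsto t_+$ is 1-Lipschitz and $|a_0-1|\le\eta$ w.h.p., so they differ by at most $\eta r+\eta(q+r)$. □

As $\eta$ is arbitrary,

$$H=(1+o_P(1))\max\{q,r\}.\tag{8}$$

Substituting (6) and (7) gives (2).

**Part (ii): Sub-critical regime.** We have $(r/q)^2=\varepsilon/\varepsilon^\star(\mathcal S)$, so (i) gives $r\le q$ w.h.p. By (7) and (8), $H=q+o_P(\sigma)$. The case $\varepsilon=0$ shows that the empirical split-conformal half-width is also $q+o_P(\sigma)$.

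**Part (iii): Super-critical regime.** Put $c=(1+C^{-1/2})/2$, so that $C^{-1/2}<c<1$. W.h.p., $q\le cr$ by (i), and $A\ge\sqrt p$ by (6). Then

$$\bar W_{\rm RPI}-\bar W_{\rm CP}=2(r-q)\ge2(1-c)A\sqrt\varepsilon\ge(1-C^{-1/2})\sqrt{\varepsilon p}.$$

Lemma 6 with $\eta=(1-c)/4$ gives $T\le(c-1+2\eta)r<0$ w.h.p., and so $\Delta=0$.

**Part (iv): Tightness.** An interval containing every $\theta^\top x$ with $\theta\in\mathcal R$ contains $L(x)$ and $U(x)$, so its width is at least $U(x)-L(x)$. Set $x=X_0$ and take the expectation given $\mathcal S$. □

### A.3 PROOF OF PROPOSITION 4 (NECESSITY)

Suppose that (1) fails, and pass to a subsequence on which $\lambda\|\theta^\star\|\ge c\sigma$ for some $c>0$. The limits (6) and $\|w\|^2/\sigma^2\to_P\gamma\kappa$ did not use (1), so they still hold. With $u=\theta^\star/\|\theta^\star\|$, Lemma 5 and $\kappa>1$ give

$$\|b\|\ge u^\top b=\lambda\|\theta^\star\|\,u^\top\hat\Sigma^{-1}u\ge c\sigma\qquad\text{w.h.p.}$$

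Given $\mathbf X$, the vector $b$ is fixed and $w$ is symmetric, so $w^\top b\le0$ with probability at least $1/2$. Thus, with probability at least $1/2-o(1)$,

$$\frac{\varepsilon^\star(\mathcal S)}{\varepsilon^\star}=\frac p{A^2}\Big(1+\frac{\|w-b\|^2}{\sigma^2}\Big)\ge\frac p{A^2}\Big(1+\frac{\|w\|^2}{\sigma^2}+c^2\Big).$$

The right side tends in probability to $1+c^2/\kappa>1$, so the left side cannot tend in probability to $1$. □
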